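\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Rapp}{R_{\mathrm{app}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Planning Regret for JEPA-Based World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
World models based on Joint Embedding Predictive Architectures (JEPAs) are trained on single transitions and used to plan over many steps. The existing generalization theory states a regret bound of order $T\sqrt R$ for deterministic dynamics, where $T$ is the horizon and $R$ is the spectral pretraining risk. In this paper, we obtain $\sqrt R+TR$ and allow stochastic dynamics. The planner concatenates encoder and predictor features and refits a linear latent transition, so that only a product of two pretraining errors accumulates along a rollout. With $n$ transitions per action and a model class of log-cardinality $L$ and approximation error $\Rapp$, we prove regret of order $\sqrt{R_n}+TR_n+\sqrt{T/n}$, where $R_n\asymp\Rapp+L/n$. We also prove a lower bound for all planners. For fixed latent dimension, number of actions and boundedness constant, the two bounds agree up to a constant factor. Finally, two-state examples show that the earlier $T\sqrt R$ bound fails for the original planner, and that no planner using only the pretrained model can achieve our rate.
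\end{abstract}

\section{Introduction}

A JEPA world model \citep{lecun2022} consists of an encoder and an action-conditioned predictor of the next embedding. To reach a goal, an agent rolls the model forward and searches for an action sequence whose final embedding matches that of the goal. Training sees one step at a time, so a theory of such models has to explain how one-step error turns into multi-step regret.

\citet{cui2026} gave a framework for this question. They identified a spectral JEPA objective with low-rank factorization of an action-conditioned co-occurrence matrix. For deterministic dynamics they stated that factorization risk $R$ yields $T$-step regret $O(T\sqrt R)$. Their main result (Theorem 4.6 there) inserts a bound on the risk of the empirical minimizer. For a class with Rademacher complexity of order $\sqrt{L/n}$ and approximation error $\Rapp$, it has order $T\sqrt{\Rapp}+T(L/n)^{1/4}$, even if we drop an additive constant that it contains. This leaves open what happens under stochastic dynamics and what the correct dependence on $T$, $\Rapp$, $L$ and $n$ is.

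In this paper, we answer both questions. Our starting point is that pretraining learns both sides of the transition matrix. The encoder features approximately span the distributions that the previous action can produce. The predictor features approximately span the conditional expectations under the next action. If the latent state keeps both, then information is lost between two steps only when it is missed on both sides. The loss per step is therefore of order $\sqrt R\cdot\sqrt R$.

We prove three things.
\begin{itemize}
\item \textbf{A second-order planning bound.} A linear rollout refitted on the concatenated features has regret $O(\sqrt R+TR)$ under stochastic dynamics (Theorem~\ref{thm:pop}). This changes the planner of \citet{cui2026}. We also draw negative samples independently of the action. Proposition~\ref{prop:neg} shows what goes wrong without each change.
\item \textbf{A finite-sample bound.} The full procedure has regret $O(\sqrt{R_n}+TR_n+\sqrt{T/n})$, simultaneously for all horizons (Theorem~\ref{thm:main}). It needs no mixing, Lipschitz or covariance eigenvalue condition, and no knowledge of $\Rapp$.
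\item \textbf{A matching lower bound.} No algorithm can improve any term of this rate (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Orders of planning regret, with latent dimension, number of actions, and boundedness and coverage constants fixed. The third row concerns trajectory data and feedback policies. We count a trajectory as $T$ transitions.}
\label{tab:rates}
\smallskip
\begin{tabular}{lcc}
\toprule
& Approximation error & Sample error\\
\midrule
\citet{cui2026}, as stated (deterministic) & $T\sqrt{\Rapp}$ & $T(L/n)^{1/4}$\\
Fast risk rate and simulation lemma & $T\sqrt{\Rapp}$ & $T\sqrt{L/n}$\\
Maximum likelihood \citep{wang2024} & assumed zero & $\sqrt{TL/n}$\\
This paper, upper and lower bound & $\sqrt{\Rapp}+T\Rapp$ & $\sqrt{(T+L)/n}+TL/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Theory of JEPA world models.}
The closest work is \citet{cui2026}, from which we take the data model, the factorization viewpoint and the definition of regret. \citet{klindt2026} and \citet{zhang2026} prove identifiability results under structural assumptions on the latent dynamics. \citet{li2026} record the usual compounding bound for Lipschitz predictors, which is of first order in the one-step error. \citet{kang2026} study regret caused by the geometry of the latent planning cost.

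\textbf{Spectral representations and model-based learning.}
The spectral contrastive loss is due to \citet{haochen2021}. \citet{ren2022} apply a loss of this type to transition kernels. Fast rates for it appear in \citet{wang2022}, and \citet{xu2026} combines fast rates for another contrastive loss with perturbation bounds for rollouts. Our Theorem~\ref{thm:erm} is a standard bound of this kind, and we claim no novelty for it. The sharpest horizon dependence that we know for general model classes is that of \citet{wang2024}, shown in Table~\ref{tab:rates}. Their result assumes a correctly specified class. It competes with feedback policies under weaker coverage than ours, so it is not a special case of our theorem.

\textbf{Projected dynamics and products of errors.}
Fitting linear dynamics on fixed features is classical \citep{parr2008,williams2015}. For a single Markov process, \citet{sarich2010} bound the propagation error of a projected transfer operator, and \citet{djurdjevac2012} obtain eigenvalue errors quadratic in the projection error. In off-policy evaluation, doubly robust estimators have a bias that is the product of a value error and a density-ratio error \citep{uehara2020,uehara2021,vanderlaan2025}. Theorem~\ref{thm:pop} rests on the same orthogonality principle. Our finite-sample proof also borrows the total-variance argument of \citet{azar2013}, and the idea of treating variances as new rewards from \citet{lattimore2012}. What we add is that one JEPA risk controls both factors for every action sequence, that the empirical rollout remains stable up to horizons of order $1/R_n$, and that the resulting rate is optimal.

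\section{Mathematical Formulations}

This section defines the pretraining risk, the planner, the regret and the estimator. The observation space $\X$ is finite but arbitrarily large, and the action set $\A$ has $A$ elements. Under action $a$, a transition consists of $x\sim w$ and $x^+\sim\mathrm P(\cdot|x,a)$, where $w$ has full support. We write $\E_a$ for the corresponding expectation and $w(\cdot|a)$ for the law of $x^+$. For functions on $\X$, let $\ip uv=\sum_xw(x)u(x)v(x)$, $\|u\|=\ip uu^{1/2}$ and $\|u\|_1=\ip{|u|}1$. The norm of an operator is its $L^2(w)$ operator norm, and $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\subsection{Pretraining}\label{sec:pre}

A \emph{model} is a collection of maps $f_a,g_a:\X\to\mathbb R^k$, $a\in\A$. A JEPA with encoder $f$ and predictor $g$ gives the model $f_a=f$, $g_a=g(f(\cdot),a)$. The subscript on $f$ also allows one encoder per action. Define the kernels
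\[
p_a(x,y)=\frac{\mathrm P(y|x,a)}{w(y)},\qquad h_a(x,y)=g_a(x)^\top f_a(y),
\]
and the operators $P_av(x)=\ip{p_a(x,\cdot)}v$ and $H_av(x)=\ip{h_a(x,\cdot)}v$. With an independent negative sample $x'\sim w$, the spectral JEPA loss is $h_a(x,x')^2-2h_a(x,x^+)$. Completing the square shows that its expectation equals, up to a model-independent constant, the \emph{factorization risk}
\begin{equation}
R_a=\sum_{x,y}w(x)w(y)\big(p_a(x,y)-h_a(x,y)\big)^2 .
\end{equation}
This is the squared Hilbert--Schmidt norm of $P_a-H_a$. We put $R=\max_aR_a$ and $\bar R=\sum_aR_a$.

\citet{cui2026} draw $x'$ from $w(\cdot|a)$ instead. If $w(\cdot|a)=w$, their risk $\mathcal R_{\mathrm{S\text{-}JEPA}}(f,g,a)$ is exactly $R_a$. In general, substitution shows that the reweighted encoder $f_a=f\,w(\cdot|a)/w$ satisfies $R_a\le\|w(\cdot|a)/w\|_\infty\,\mathcal R_{\mathrm{S\text{-}JEPA}}(f,g,a)$. Our planning bounds therefore also apply to their objective when these marginals are known.

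The finite-sample results use one assumption.

\begin{assumption}\label{ass}
There is a known $B\ge1$ such that $p_a(x,y)\le B$, $|f_a(x)|^2\le B$ and $|g_a(x)|^2\le B$ for all $a,x,y$ and all models considered.
\end{assumption}

The coordinate bound $\kappa$ of \citet{cui2026} gives the last two inequalities with $B=k\kappa^2$. The first is a coverage condition. It follows from the other two whenever some model has zero risk.

\subsection{Action Planning}\label{sec:plan}

After pretraining, we freeze the model and take a \emph{refitting sample} of $n$ new independent transitions per action. Let $\hE_a$ be the average over those with action $a$. Fix an initial observation $x_0$ and a plan $\ba=(a_0,\dots,a_{T-1})$ with $T\ge2$. For $1\le t\le T-1$, define the concatenated features and their second moment
\[
\phi_t(x)=\big(f_{a_{t-1}}(x),\,g_{a_t}(x)\big)\in\mathbb R^{2k},\qquad \hat\Sigma_t=\hE_{a_t}\big[\phi_t(x)\phi_t(x)^\top\big].
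\]
Given a ridge parameter $\lambda>0$, the latent rollout is
\begin{equation}\label{eq:roll}
z_1=\hat\Sigma_1\big(g_{a_0}(x_0),0\big),\qquad
\theta_t=(\hat\Sigma_t+\lambda I)^{-1}z_t,\qquad
z_{t+1}=\hE_{a_t}\big[\phi_{t+1}(x^+)\phi_t(x)^\top\big]\theta_t ,
\end{equation}
and it stops at $z_{T-1},\theta_{T-1}$. The vector $z_t$ estimates the mean of $\phi_t(x_t)$. Each matrix here has size $2k\times2k$ and depends on at most three consecutive actions, so it can be computed once and reused for all tasks and horizons. The score of the plan for a goal $x_g$ is
\begin{equation}
\hat J_\ba(x_0,x_g)=\big(0,f_{a_{T-1}}(x_g)\big)^\top z_{T-1}.
\end{equation}
For $T=1$ the score is $h_{a_0}(x_0,x_g)$. The \emph{refitted planner} returns a plan $\hat\ba$ of largest score.

The ridge parameter is chosen from the data. Given $\delta\in(0,1/2)$, set
\begin{equation}\label{eq:gamma}
\gamma=\frac{16k^2\log(16k^2A^3/\delta)}{n},\qquad \lambda_0=30B\gamma .
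\end{equation}
Call a rollout \emph{stable} if $|\theta_t|\le30\sqrt B$ for all $t$. For each $(x_0,\ba)$, we use the smallest $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ that gives a stable rollout. One exists because every $\theta_t$ tends to zero as $\lambda\to\infty$.

The \emph{population refitted planner} uses $\E_a$ in place of $\hE_a$, and the pseudo-inverse in place of the ridge inverse.

\subsection{Evaluation}

As in \citet{cui2026}, a plan is judged in the true environment. Its value is $V_\ba(x_0,x_g)=\mathrm P(x_T=x_g\mid x_0,\ba)$. The pointwise and expected regrets are
\[
r(x_0,x_g)=\max_\ba V_\ba(x_0,x_g)-V_{\hat\ba}(x_0,x_g),\qquad \Reg=\E_{x_0,x_g}\,r(x_0,x_g).
\]
The distribution of the task $(x_0,x_g)$ is arbitrary unless we specify it. Let $c_0=\E_{x_0,x_g}\sqrt{w(x_g)/w(x_0)}$ and $w_{\max}=\max_xw(x)$. The score estimates $J_\ba=V_\ba/w(x_g)$, which is the kernel of $P_{a_0}\cdots P_{a_{T-1}}$. Since $\hat\ba$ maximizes the score,
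\begin{equation}\label{eq:reg}
r(x_0,x_g)\le2w(x_g)\max_\ba\big|\hat J_\ba(x_0,x_g)-J_\ba(x_0,x_g)\big| .
\end{equation}

\subsection{Finite-Sample Optima}

Let $\cH$ be a class of models. The pretraining sample has $n$ independent triples $(x_{a,i},x^+_{a,i},x'_{a,i})$ per action and is independent of the refitting sample. The pretrained model $\hat h$ is a minimizer over $\cH$ of
\[
\hat{\mathcal R}(h)=\frac1n\sum_{a\in\A}\sum_{i=1}^n\Big[h_a(x_{a,i},x'_{a,i})^2-2h_a(x_{a,i},x^+_{a,i})\Big].
\]
The approximation error is $\Rapp=\inf_{h\in\cH}\bar R(h)$. The complexity $L$ is the log-cardinality of a smallest subset of $\cH$ that approximates the kernels of every model to within $1/(nA)$ in supremum norm. In particular, $L\le\log|\cH|$.

\section{Generalization Error Bounds}

We first bound the regret of a fixed model, then the risk of the pretrained model, and then combine the two. All proofs are in the appendix.

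\subsection{Evaluation Error for Action Planning}

We begin with the reasons for modifying the procedure. By the \emph{original planner} we mean the one that iterates $\hat z_{t+1}=g(\hat z_t,a_t)$ from $\hat z_0=f(x_0)$ and minimizes $|\hat z_T-f(x_g)|$. Dynamics are deterministic if every $\mathrm P(\cdot|x,a)$ is a point mass.

\begin{proposition}[Limits of Planning without Refitting]\label{prop:neg}
Let $|\X|=2$, and let $w$ and the task distribution be uniform.
\begin{enumerate}
\item[(a)] There are deterministic dynamics and unit-norm pairs $(f,g)$ with arbitrarily small $\max_a\mathcal R_{\mathrm{S\text{-}JEPA}}$ for which the original planner has $\Reg=1$ at every horizon.
\item[(b)] There are deterministic dynamics with $w(\cdot|a)=w$ and pairs $(f,g)$ with arbitrarily small $R$ for which the original planner has $\Reg=1$ at $T=2$.
\item[(c)] Let $T\ge2$ and $R_0>0$. For every planner that sees only $(f,g)$ and the task, there is an instance with $w(\cdot|a)=w$, $R\le R_0$ and $\Reg\ge\frac1{44}\min\{1,T\sqrt{R_0}\}$.
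\end{enumerate}
\end{proposition}

The example in (a) meets the hypotheses of Theorems 4.1 and 4.2 of \citet{cui2026}, so those statements need further assumptions. The cause is that action-dependent negatives hide the effect of the action on $w(\cdot|a)$. Part (b) has a different cause: the risk says nothing about $g$ outside the range of $f$. Part (c) shows that no repair that uses only the pretrained model can do better than $T\sqrt R$. Refitting does better.

\begin{theorem}[Multi-Step Planning with Population Refitting]\label{thm:pop}
Suppose that the law of $x_t$, started from $x_0\sim w$, is at most $Cw$ for all $0\le t\le T$ and all action sequences. For an arbitrary model, let $\epsilon=\max_a\|P_a-H_a\|\le\sqrt R$. The population refitted planner satisfies
\begin{equation}
\Reg\le4c_0\big(2\sqrt C\,\epsilon+CT\epsilon^2\big)\le4c_0\big(2\sqrt{CR}+CTR\big).
\end{equation}
\end{theorem}

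Theorem~\ref{thm:pop} does not use Assumption~\ref{ass}. If $w(\cdot|a)=w$, then $C=1$, and $R$ and $c_0$ are the quantities used by \citet{cui2026}. The bound then stays informative up to horizons of order $1/R$, compared with $1/\sqrt R$ before. It also needs only the operator norm of the error. Let $\sigma_i(a)$ be the singular values of $P_a$. If $H_a$ is the rank-$k$ truncation of $P_a$, then $\epsilon=\max_a\sigma_{k+1}(a)$, so a single singular value replaces the sum over the spectral tail.

For the empirical planner, define the errors of the model at the two ends of a task:
\[
\rho_0(x_0)=\max_a\|(p_a-h_a)(x_0,\cdot)\|,\qquad \rho_g(x_g)=\max_a\|(p_a-h_a)(\cdot,x_g)\| .
\]

\begin{theorem}[Multi-Step Planning with Empirical Refitting]\label{thm:refit}
Fix a model and let Assumption~\ref{ass} hold. With probability at least $1-\delta$ over the refitting sample, for all $T\ge2$ and all $x_0,x_g$,
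\begin{equation}
r(x_0,x_g)\lesssim Bw(x_g)\Big[\rho_0(x_0)+\rho_g(x_g)+BTR+B\sqrt{T\gamma}\Big].
\end{equation}
\end{theorem}

Every value is at most $Bw(x_g)$, so the bracket measures regret relative to the largest possible success probability. First-order model error is paid only at the two ends of the rollout. The refitting noise grows as $\sqrt T$, although the same sample is reused at every step.

\subsection{Error Analysis for the Pretraining Risk}

\begin{theorem}[Fast Rate for the Spectral JEPA Risk]\label{thm:erm}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\begin{equation}
\bar R(\hat h)\lesssim R_n:=\Rapp+\frac{B^2\big(L+\log(2/\delta)\big)}n .
\end{equation}
\end{theorem}

If $\cH$ contains the rank-$k$ truncations of the $P_a$, the Eckart--Young theorem gives $\Rapp=\sum_a\sum_{i>k}\sigma_i^2(a)$, the spectral tail that appears in \citet{cui2026}. Our results do not require this.

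\subsection{Finite-Sample Error Bounds for Action Planning}

Theorems~\ref{thm:refit} and~\ref{thm:erm} give our main result.

\begin{theorem}[Finite-Sample Upper Bound]\label{thm:main}
Let Assumption~\ref{ass} hold, and run the refitted planner on $\hat h$. With probability at least $1-2\delta$, for all $T\ge1$ and all task distributions,
\begin{equation}\label{eq:main}
\Reg\lesssim c_0B\bigg[\underbrace{\sqrt{R_n}}_{\text{endpoints}}+\underbrace{BTR_n}_{\text{compounding}}+\underbrace{Bk\sqrt{\frac{T\log(2kA/\delta)}n}}_{\text{refitting}}\bigg].
\end{equation}
If $x_0$ and $x_g$ are drawn independently from $w$, then \eqref{eq:main} also holds with $w_{\max}$ in place of $c_0$.
\end{theorem}

The second form matters when $\X$ is large and any one observation is unlikely to be reached. For uniform $w$, it replaces $c_0=1$ by $1/|\X|$. The next theorem matches this stronger form.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
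Let $T\ge2$, $n\ge1$, $L_0\ge5$ and $R_0\ge0$, and put $R_*=R_0+L_0/n$. Let $k=B=A=3$, let $|\X|$ be any sufficiently large power of two, and let $w$ and the task distribution be uniform. There are a class $\cH$ of shared-encoder JEPAs with $\log|\cH|\le L_0$ and a finite family of environments with the following properties. Each environment satisfies Assumption~\ref{ass}, $w(\cdot|a)=w$ and $\Rapp\le R_0$. For every possibly randomized planner that observes $n$ transitions per action, there is an environment in the family in which, with probability at least $1/32$,
\begin{equation}
\Reg\gtrsim w_{\max}\min\Big\{1,\ \sqrt{R_*}+TR_*+\sqrt{T/n}\Big\}.
\end{equation}
\end{theorem}

Our procedure uses $2n$ transitions per action, and its negative samples carry no information when $w$ is known. Also, $\Reg\le Bw_{\max}$ always holds. The two theorems therefore determine the minimax regret up to a constant factor for fixed $k,B,A\ge3$ and fixed $\delta<1/64$. (Larger $k$ and $A$ are covered by appending zero coordinates and copies of an action.) We do not claim that the dependence on $k$, $B$ or $A$ is optimal.

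\subsection{Approximation, Sample Size and Horizon Trade-off}

Fix $k,B,A,\delta$ as above and a small $\tau>0$. To guarantee regret $\tau w_{\max}$ in the worst case, it is necessary and sufficient, up to constants, that
\[
\Rapp\le\min\Big\{\tau^2,\frac\tau T\Big\}\qquad\text{and}\qquad n\ge\frac{L+T}{\tau^2}+\frac{TL}{\tau}.
\]
At accuracy $\tau$, the first row of Table~\ref{tab:rates} asks for $\Rapp\le\tau^2/T^2$ and $n\ge T^4L/\tau^4$, and the third asks for $n\ge TL/\tau^2$. A richer class still lowers $\Rapp$ and raises $L$. In the $\tau^{-2}$ term, however, the cost of the representation and the cost of the horizon add instead of multiplying. Our sample error is of smaller order than $\sqrt{TL/n}$ whenever $T$, $L$ and $n/(TL)$ all grow.

\section{Conclusion}

We determined how the planning regret of a spectral JEPA world model depends on horizon, approximation error, class complexity and sample size. The optimal rate is attained by a linear rollout refitted on encoder and predictor features together, and it cannot be attained from the pretrained model alone. As in the framework we build on, the results concern open-loop plans, independent transitions and exact optimization. We have not tested the planner experimentally. The optimal dependence on latent dimension and coverage remains open.

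\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.
\bibitem[Cui et~al.(2026)]{cui2026} J.~Cui, Q.~Zhang, H.~Wen, L.~Cheng, and Y.~Wang. A generalization theory for JEPA-based world models. arXiv:2606.27014, 2026.
\bibitem[Djurdjevac et~al.(2012)]{djurdjevac2012} N.~Djurdjevac, M.~Sarich, and C.~Sch\"utte. Estimating the eigenvalue error of Markov state models. \emph{Multiscale Modeling \& Simulation}, 10(1), 2012.
\bibitem[HaoChen et~al.(2021)]{haochen2021} J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.
\bibitem[Kang et~al.(2026)]{kang2026} M.~Kang, Y.~Oh, S.~Kim, and J.~Lee. Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441, 2026.
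\bibitem[Klindt et~al.(2026)]{klindt2026} D.~Klindt, Y.~LeCun, and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
\bibitem[Lattimore and Hutter(2012)]{lattimore2012} T.~Lattimore and M.~Hutter. PAC bounds for discounted MDPs. In \emph{ALT}, 2012.
\bibitem[LeCun(2022)]{lecun2022} Y.~LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.
\bibitem[Li et~al.(2026)]{li2026} W.~Li, G.~Li, K.~Maeda, T.~Ogawa, and M.~Haseyama. Predictive but not plannable: RC-aux for latent world models. arXiv:2605.07278, 2026.
\bibitem[Parr et~al.(2008)]{parr2008} R.~Parr, L.~Li, G.~Taylor, C.~Painter-Wakefield, and M.~L. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. In \emph{ICML}, 2008.
\bibitem[Ren et~al.(2022)]{ren2022} T.~Ren, T.~Zhang, L.~Lee, J.~E. Gonzalez, D.~Schuurmans, and B.~Dai. Spectral decomposition representation for reinforcement learning. arXiv:2208.09515, 2022.
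\bibitem[Sarich et~al.(2010)]{sarich2010} M.~Sarich, F.~No\'e, and C.~Sch\"utte. On the approximation quality of Markov state models. \emph{Multiscale Modeling \& Simulation}, 8(4), 2010.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Uehara et~al.(2020)]{uehara2020} M.~Uehara, J.~Huang, and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. In \emph{ICML}, 2020.
\bibitem[Uehara et~al.(2021)]{uehara2021} M.~Uehara, M.~Imaizumi, N.~Jiang, N.~Kallus, W.~Sun, and T.~Xie. Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981, 2021.
\bibitem[van~der Laan and Kallus(2025)]{vanderlaan2025} L.~van~der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
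\bibitem[Wang et~al.(2022)]{wang2022} Z.~Wang, Y.~Luo, Y.~Li, J.~Zhu, and B.~Sch\"olkopf. Spectral representation learning for conditional moment models. arXiv:2210.16525, 2022.
\bibitem[Wang et~al.(2024)]{wang2024} Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem[Williams et~al.(2015)]{williams2015} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. \emph{Journal of Nonlinear Science}, 25, 2015.
\bibitem[Xu(2026)]{xu2026} A.~Xu. A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232, 2026.
\bibitem[Zhang et~al.(2026)]{zhang2026} X.~Zhang, Y.~Guan, B.~Zhang, H.~Li, Y.-Q. Zhang, and S.~E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.
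\end{thebibliography}

\appendix
\section{Appendix}

Once a plan is fixed, a subscript $t$ on $P$, $H$, $\E$, $\hE$ or $\D:=\hE-\E$ stands for $a_t$. Empty products of operators are the identity. We use Bernstein's inequality in the following form. If $X_i$ are independent, $|X_i|\le M$ and $\ell>0$, then with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:bern}
\Big|\sum_i(X_i-\E X_i)\Big|\le\Big(2\ell\sum_i\E X_i^2\Big)^{1/2}+\frac43M\ell .
\end{equation}

\subsection{Proof for Population Refitting}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Testing an operator $K$ against two indicator functions shows that its kernel satisfies
\begin{equation}\label{eq:entry}
|K(x,y)|\le\|K\|/\sqrt{w(x)w(y)} .
\end{equation}
Together with \eqref{eq:reg} and $C\ge1$, this settles $T=1$. Let $T\ge2$, fix a plan, and write $P_{s,t}=P_s\cdots P_t$. By Jensen's inequality, $\|P_{s,t}v\|^2\le\ip1{P_{s,t}(v^2)}\le C\|v\|^2$, so $\|P_{s,t}\|\le\sqrt C$. By \eqref{eq:entry}, every value is at most $\sqrt{Cw(x_g)/w(x_0)}$. This proves the theorem if $\sqrt CT\epsilon^2>1/2$. Assume from now on that $\sqrt CT\epsilon^2\le1/2$.

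Let $\Pi_t$ be the orthogonal projection onto the span of the coordinates of $\phi_t$. In the population rollout, the functions $u_t=\theta_t^\top\phi_t$ satisfy $u_1=\Pi_1h_{a_0}(x_0,\cdot)$ and $u_{t+1}=\Pi_{t+1}P_t^*u_t$, and the score is $\ip{u_{T-1}}{h_{a_{T-1}}(\cdot,x_g)}$. Hence $\hat J_\ba$ is the kernel of $H_0SH_{T-1}$, where $S=\Pi_1P_1\Pi_2\cdots P_{T-2}\Pi_{T-1}$.

Since $\phi_j$ contains $f_{a_{j-1}}$, we have $H_{j-1}(I-\Pi_j)=0$. Since it contains $g_{a_j}$, we have $(I-\Pi_j)H_j=0$. Therefore
\begin{equation}\label{eq:key}
\|P_{j-1}(I-\Pi_j)P_j\|=\|(P_{j-1}-H_{j-1})(I-\Pi_j)(P_j-H_j)\|\le\epsilon^2 .
\end{equation}
Let $U_{s,t}=P_s\Pi_{s+1}P_{s+1}\cdots\Pi_tP_t$. Inserting the projections one at a time gives
\[
P_{s,t}-U_{s,t}=\sum_{j=s+1}^t\big(U_{s,j-2}\Pi_{j-1}\big)\,P_{j-1}(I-\Pi_j)P_j\,P_{j+1,t},
\]
where the first factor is read as $I$ for $j=s+1$. We claim that $\|U_{s,t}\|\le2\sqrt C$. This holds for $s=t$. If it holds for shorter products, then \eqref{eq:key} gives
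\[
\|P_{s,t}-U_{s,t}\|\le2C(t-s)\epsilon^2\le\sqrt C ,
\]
and the claim follows by induction. In particular, $S$, $P_0S$ and $SP_{T-1}$ have norm at most $2\sqrt C$. As $U_{0,T-1}=P_0SP_{T-1}$,
\[
\|H_0SH_{T-1}-P_{0,T-1}\|\le2\sqrt C(2\epsilon+\epsilon^2)+2C(T-1)\epsilon^2\le4\sqrt C\epsilon+2CT\epsilon^2 .
\]
This holds for every plan. Now apply \eqref{eq:entry} and \eqref{eq:reg}, and average over tasks.
\end{proof}

\subsection{Proofs for Empirical Refitting}

Assumption~\ref{ass} gives $|\phi_t|^2\le2B$ and $|h_a|\le B$. It also gives, for all functions $u,v$,
\begin{equation}\label{eq:basic}
\|P_a^*u\|_1\le\|u\|_1,\quad \|P_a^*u\|_\infty\le B\|u\|_1,\quad \|P_a^*u\|\le\sqrt B\|u\|_1,\quad \E_a[u(x)^2v(x^+)^2]\le B\|u\|^2\|v\|^2 .
\end{equation}
The randomness of the refitting sample enters only through the next lemma.

\begin{lemma}\label{lem:conc}
Write $\phi_{ab}=(f_a,g_b)$. With probability at least $1-\delta$, for all $a,b,c\in\A$ and $\theta,\beta,\beta'\in\mathbb R^{2k}$, the function $\psi=\theta^\top\phi_{ab}(x)\,[\beta^\top\phi_{ab}(x)+\beta'^\top\phi_{bc}(x^+)]$ satisfies
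\begin{equation}\label{eq:conc}
|\D_b\psi|\le\sqrt{\gamma\,\E_b\psi^2}+\gamma B|\theta|\big(|\beta|+|\beta'|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=\phi_{ab}(x)\otimes(\phi_{ab}(x),\phi_{bc}(x^+))\in\mathbb R^{8k^2}$ and $\Theta=\theta\otimes(\beta,\beta')$. Then $\psi=\Theta^\top\Psi$ and $|\Psi|\le3B$. Take coordinates in an orthonormal eigenbasis of $\E_b\Psi\Psi^\top$, so that $\E_b\psi^2=\sum_j\Theta_j^2\E_b\Psi_j^2$. Put $\ell=\log(16k^2A^3/\delta)$. By \eqref{eq:bern} and a union bound, with probability at least $1-\delta$, all $8k^2A^3$ coordinates satisfy
\[
|\D_b\Psi_j|\le\sqrt{2\ell\,\E_b\Psi_j^2/n}+4B\ell/n .
\]
Multiply by $|\Theta_j|$, sum over $j$, and apply Cauchy--Schwarz. This gives $|\D_b\psi|\le\sqrt{16k^2\ell\,\E_b\psi^2/n}+4\sqrt8\,kB|\Theta|\ell/n$, which implies \eqref{eq:conc}.
\end{proof}

We work on this event from now on. Fix $x_0$, a plan and $\lambda\ge\lambda_0$, and define
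\[
u_t=\theta_t^\top\phi_t,\qquad y_1=h_{a_0}(x_0,\cdot),\qquad y_{t+1}=P_t^*u_t,\qquad e_t=u_t-y_t,\qquad \eta=B(R+\lambda).
\]
Here $u_t$ is a signed estimate of the density of $x_t$, and $e_t$ is the error introduced at step $t$. Note that $30B^2\gamma\le\eta$. For every $v=\beta^\top\phi_t$, the recursion \eqref{eq:roll} says that
\begin{equation}\label{eq:balance}
\hE_t[u_t(x)v(x)]+\lambda\theta_t^\top\beta=\beta^\top z_t=\ip{y_t}v+
\begin{cases}
\D_1[y_1(x)v(x)],&t=1,\\
\D_{t-1}[u_{t-1}(x)v(x^+)],&t\ge2.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:roll}
There is an absolute constant $c_*>0$ with the following property. Suppose that $\|y_1\|_1\le2$ and $T\eta\le c_*$, and that either $\lambda\ge R$ or the rollout is stable. Then for $1\le m\le T-1$,
\begin{equation}\label{eq:inv}
|\theta_m|\le30\sqrt B,\qquad\|e_m\|\le22\sqrt\eta,\qquad\|u_m\|_1\le4,\qquad\|u_m\|\le5\sqrt B,
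\end{equation}
and for every function $v$,
\begin{equation}\label{eq:weak}
\big|\ip{y_m}v-\ip{y_1}{P_1\cdots P_{m-1}v}\big|\lesssim\big(T\eta+\sqrt{TB\gamma}\big)\|v\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$. Assume \eqref{eq:inv} at all indices smaller than $m$. Then \eqref{eq:basic} and the bounds $\|y_1\|_1\le2$, $\|y_1\|_\infty\le B$ give
\begin{equation}\label{eq:y}
\|y_t\|_\infty\le4B,\qquad\|y_t\|\le4\sqrt B\qquad(t\le m).
\end{equation}
No implicit constant below depends on $m$ or $c_*$.

\emph{Step 1: the error of one step.}
Let $\bar\theta=(g_{a_0}(x_0),0)$ if $m=1$, and $\bar\theta=(\ip{u_{m-1}}{g_{a_{m-1}}},0)$ otherwise. The function $\bar u=\bar\theta^\top\phi_m$ equals $y_1$ in the first case and $H_{m-1}^*u_{m-1}$ in the second. In both cases,
\[
|\bar\theta|\le4\sqrt B,\qquad\|\bar u\|_\infty\le4B,\qquad\|\bar u-y_m\|\le5\sqrt{BR}.
\]
Put $d=\theta_m-\bar\theta$, $q=d^\top\phi_m$ and $G^2=\|q\|^2+\lambda|d|^2$. Apply \eqref{eq:balance} with $v=q$, and call its last term $\zeta$. Rearranging gives
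\begin{equation}\label{eq:step}
\hE_m[q(x)^2]+\lambda|d|^2=\ip{y_m-\bar u}q+\zeta-\D_m[\bar u(x)q(x)]-\lambda\bar\theta^\top d .
\end{equation}
If $m=1$, the two middle terms on the right cancel. If $m\ge2$, then \eqref{eq:conc}, \eqref{eq:basic} and $\lambda\ge30B\gamma$ give
\[
|\zeta|\le5B\sqrt\gamma\|q\|+\lambda\sqrt B|d|,\qquad
|\D_m[\bar u(x)q(x)]|\le4B\sqrt\gamma\|q\|+\lambda\sqrt B|d| .
\]
Since $B\sqrt\gamma\le\sqrt{B\lambda}/5$, the right side of \eqref{eq:step} is at most
\[
\big(5\sqrt{BR}+9B\sqrt\gamma\big)\|q\|+6\lambda\sqrt B|d|\le6\sqrt\eta\,\big(\|q\|+\sqrt\lambda|d|\big)\le6\sqrt{2\eta}\,G .
\]
For the left side, \eqref{eq:conc} gives
\[
|\D_m[q(x)^2]|\le\sqrt{2B\gamma}\,|d|\,\|q\|+B\gamma|d|^2\le\tfrac12\|q\|^2+2B\gamma|d|^2 .
\]
So the left side is at least $G^2/2$, and $G\le12\sqrt{2\eta}$. It follows that $\|e_m\|\le G+5\sqrt{BR}\le22\sqrt\eta$. If $\lambda\ge R$, then $\eta\le2B\lambda$, so $|d|\le24\sqrt B$ and $|\theta_m|\le28\sqrt B$. Otherwise $|\theta_m|\le30\sqrt B$ by stability. This proves the first two bounds in \eqref{eq:inv}.

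\emph{Step 2: a class of rewards closed under taking variances.}
Call a sequence of functions $b=(b_1,\dots,b_m)$ \emph{admissible} if
\[
\sum_{j=t}^mP_t\cdots P_{j-1}|b_j|\le1\quad\text{pointwise, for every }1\le t\le m .
\]
Let $N$ be the supremum of $\sum_t\ip{y_t}{b_t}$ over admissible $b$. It is finite because $|b_t|\le1$. Admissibility does not depend on signs, so $N$ is also the supremum of $\sum_t\ip{|y_t|}{|b_t|}$. The sequence $(0,\dots,0,1)$ shows that $\|y_m\|_1\le N$.

Fix an admissible $b$. Define $Q_m=0$, $W_t=b_t+Q_t$ for $t\le m$, and $Q_t=P_tW_{t+1}$ for $t<m$. Then $|W_t|,|Q_t|\le1$. Put $\nu_m=0$ and, for $t<m$,
\[
\nu_t(x)=\E_t\big[(Q_{t+1}(x^+)-Q_t(x))^2\,\big|\,x\big]\in[0,4].
\]
Using $P_tQ_{t+1}=Q_t-P_tb_{t+1}$, we get
\[
\nu_t=P_t(Q_{t+1}^2)-Q_t^2+2Q_t\,P_tb_{t+1}\le P_t(Q_{t+1}^2)-Q_t^2+2P_t|b_{t+1}| .
\]
The squares telescope, so $\sum_{j=t}^mP_t\cdots P_{j-1}\nu_j\le2$. Thus $\nu/2$ is admissible, and
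\begin{equation}\label{eq:var}
\sum_t\ip{|y_t|}{\nu_t}\le2N .
\end{equation}

\emph{Step 3: the accumulated error.}
Since $\ip{y_{t+1}}{W_{t+1}}=\ip{u_t}{Q_t}$, we have
\[
X(b):=\sum_{t\le m}\ip{y_t}{b_t}-\ip{y_1}{W_1}=\sum_{t<m}\ip{e_t}{Q_t}.
\]
This vanishes if $m=1$, so let $m\ge2$. Put $v_m=0$. For $t<m$, put $v_t=H_tW_{t+1}=\beta_t^\top\phi_t$, where $\beta_t=(0,\ip{f_{a_t}}{W_{t+1}})$. Then $|\beta_t|\le\sqrt B$ and $\|v_t-Q_t\|\le\sqrt R$. Hence
\[
|\ip{e_t}{Q_t-v_t}|\le22\sqrt{\eta R}\le22\eta,\qquad\lambda|\theta_t^\top\beta_t|\le30\eta .
\]
The first of these is the empirical counterpart of \eqref{eq:key}. Let $\psi_t=u_t(x)\big(v_{t+1}(x^+)-v_t(x)\big)$. Summing \eqref{eq:balance} with $v=v_t$ over $t<m$ gives
\[
\sum_{t<m}\ip{e_t}{v_t}=\D_1[y_1(x)v_1(x)]+\sum_{t<m}\D_t\psi_t-\lambda\sum_{t<m}\theta_t^\top\beta_t .
\]
We have $\|u_t\|_\infty\le30\sqrt2B$, and \eqref{eq:y} gives $u_t^2\le8B|y_t|+2e_t^2$. Replacing each $v$ by the corresponding $Q$ and using \eqref{eq:basic},
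\[
\E_t\psi_t^2\le3\ip{u_t^2}{\nu_t}+3B\|u_t\|^2R+3\|u_t\|_\infty^2R\lesssim B\ip{|y_t|}{\nu_t}+B\eta .
\]
Likewise, $\|y_1v_1\|^2\le2\|y_1\|^2+2B^2R\lesssim B+B\eta$. Because $B\gamma\le B^2\gamma\le\eta$, inequality \eqref{eq:conc} now yields
\[
|\D_t\psi_t|\lesssim\sqrt{B\gamma\ip{|y_t|}{\nu_t}}+\eta,\qquad|\D_1[y_1(x)v_1(x)]|\lesssim\sqrt{B\gamma}+\eta .
\]
Sum over $t$, and use Cauchy--Schwarz and \eqref{eq:var}. For an absolute constant $c$ and every admissible $b$, we obtain
\begin{equation}\label{eq:self}
|X(b)|\le c\Big(T\eta+\sqrt{TB\gamma(1+N)}\Big).
\end{equation}

\emph{Step 4: closing the induction.}
We have $|\ip{y_1}{W_1}|\le2$ and $TB\gamma\le T\eta\le c_*$. Taking the supremum over $b$ in \eqref{eq:self} gives $N\le2+cc_*+c\sqrt{c_*}(1+N)$. Choose $c_*$ small enough that this forces $N\le3$ and that $22\sqrt{c_*}\le1$. Then $\|u_m\|_1\le N+\|e_m\|\le4$ and $\|u_m\|\le4\sqrt B+1\le5\sqrt B$, which completes \eqref{eq:inv}. Finally, \eqref{eq:weak} follows from \eqref{eq:self} with $b=(0,\dots,0,v/\|v\|_\infty)$.
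\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refit}]
Let $\bar\eta=B(3R+\lambda_0)$. We show that, on the event of Lemma~\ref{lem:conc},
\begin{equation}\label{eq:goal}
r(x_0,x_g)\lesssim Bw(x_g)\min\Big\{1,\ \rho_0(x_0)+\rho_g(x_g)+T\bar\eta+\sqrt{TB\gamma}\Big\}.
\end{equation}
This suffices, because $T\bar\eta=3BTR+30TB^2\gamma$ and $\min\{1,TB^2\gamma\}\le B\sqrt{T\gamma}$. Since $r\le Bw(x_g)$ always holds, we may assume $\rho_0(x_0)\le1$ and $T\bar\eta\le c_*$.

Fix any plan. Then $\|y_1\|_1\le1+\rho_0(x_0)\le2$. The smallest grid value that is at least $R$ is at most $2R+\lambda_0$, and its rollout is stable by Lemma~\ref{lem:roll}. The selected $\lambda$ is no larger. So the selected rollout has $\eta\le\bar\eta$, and Lemma~\ref{lem:roll} applies to it as well.

Let $v=h_{a_{T-1}}(\cdot,x_g)=\beta^\top\phi_{T-1}$, where $\beta=(0,f_{a_{T-1}}(x_g))$. Then $\|v\|_\infty\le B$, $|\beta|\le\sqrt B$ and $\hat J_\ba=\beta^\top z_{T-1}$. By \eqref{eq:balance}, \eqref{eq:conc}, \eqref{eq:inv} and \eqref{eq:y},
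\[
|\hat J_\ba-\ip{y_{T-1}}v|\le5B\sqrt{B\gamma}+30B^2\gamma .
\]
With $K=P_1\cdots P_{T-2}$, inequality \eqref{eq:weak} gives
\[
|\ip{y_{T-1}}v-\ip{y_1}{Kv}|\lesssim B\big(T\bar\eta+\sqrt{TB\gamma}\big).
\]
Let $y^\circ=p_{a_0}(x_0,\cdot)$ and $v^\circ=p_{a_{T-1}}(\cdot,x_g)$, so that $J_\ba=\ip{y^\circ}{Kv^\circ}$. The function $K^*y^\circ$ is a probability density bounded by $B$. Hence
\[
|\ip{y_1}{Kv}-J_\ba|\le|\ip{y_1-y^\circ}{Kv}|+|\ip{K^*y^\circ}{v-v^\circ}|\le B\rho_0(x_0)+\sqrt B\rho_g(x_g).
\]
Adding the last three displays and applying \eqref{eq:reg} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the Finite-Sample Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $Z(h)=\hat{\mathcal R}(h)-\hat{\mathcal R}(p)$. Then $nZ(h)$ is a sum of $nA$ independent terms of the form $(h_a^2-p_a^2)(x,x')-2(h_a-p_a)(x,x^+)$. Such a term has mean $R_a(h)$, absolute value at most $5B^2$, and second moment at most $8B^2R_a(h)+8BR_a(h)\le16B^2R_a(h)$. Put $\ell=L+\log(2/\delta)$. By \eqref{eq:bern}, with probability at least $1-\delta$, every $h$ in the approximating subset of $\cH$ satisfies
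\[
|Z(h)-\bar R(h)|\le\sqrt{32B^2\bar R(h)\ell/n}+7B^2\ell/n\le\tfrac12\bar R(h)+23B^2\ell/n .
\]
Replacing a model by its approximant changes each of $Z$ and $\bar R$ by at most $4B/n$. So $|Z-\bar R|\le\bar R/2+\zeta$ on all of $\cH$, where $\zeta=23B^2\ell/n+10B/n$. For every $h\in\cH$,
\[
\bar R(\hat h)\le2Z(\hat h)+2\zeta\le2Z(h)+2\zeta\le3\bar R(h)+4\zeta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the pretraining sample and apply Theorem~\ref{thm:refit} to $\hat h$. With probability at least $1-2\delta$, its conclusion holds together with $R\le\bar R\lesssim R_n$. Also, $\gamma\lesssim k^2\log(2kA/\delta)/n$.

Let $T\ge2$. We have $\rho_0(x_0)\le\sqrt{R/w(x_0)}$ and $\rho_g(x_g)\le\sqrt{R/w(x_g)}$. Since $w\le1$,
\[
w(x_g)\big(\rho_0(x_0)+\rho_g(x_g)\big)\le2\sqrt{R\,w(x_g)/w(x_0)},\qquad w(x_g)\le\sqrt{w(x_g)/w(x_0)} .
\]
Averaging over tasks gives \eqref{eq:main}. If $x_0,x_g\sim w$, use instead $w(x_g)\le w_{\max}$ and $\|\rho_0\|^2,\|\rho_g\|^2\le\bar R$.

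For $T=1$, \eqref{eq:reg} gives $r\le2w(x_g)\max_a|(p_a-h_a)(x_0,x_g)|$. By \eqref{eq:entry}, the average is at most $2c_0\sqrt R$. For independent $x_0,x_g\sim w$, it is at most $2w_{\max}\sqrt{\bar R}$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proofs of the Lower Bounds}

We use the testing methods of Le Cam and Assouad, including a test between two mixtures \citep[Chapter~2]{tsybakov2009}. Auxiliary symbols introduced here are local to this subsection.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The environments.}
Let $\A=\{-1,0,1\}$ and $\X=\{\pm1\}\times[N]$, where $N$ is a large power of two. Write $x=(\sigma,\xi)$. Given functions $\alpha,\beta_a:[N]\to[-1,1]$, put
\[
p_a(x,x^+)=1+\sigma\sigma^+\alpha(\xi)\beta_a(\xi^+)\in[0,2].
\]
These are transition kernels that preserve the uniform distribution. Functions odd in $\sigma$ are orthogonal to constants, so
\begin{equation}\label{eq:value}
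|\X|\,V_\ba(x_0,x_g)=1+\sigma_0\sigma_g\,\alpha(\xi_0)\,\beta_{a_{T-1}}(\xi_g)\prod_{t=0}^{T-2}\ip{\beta_{a_t}}\alpha .
\end{equation}
In each environment below there are functions $\iota,s:[N]\to[-1,1]$ such that $\alpha$ lies in their span and $\beta_a=b_a\iota+b_a's$, with $|b_a|,|b'_a|\le1$. The environment is then represented exactly by
\[
f(x)=\big(1,\sigma\iota(\xi),\sigma s(\xi)\big),\qquad g(f(x),a)=\big(1,b_a\sigma\alpha(\xi),b'_a\sigma\alpha(\xi)\big).
\]
This predictor is linear in $f(x)$, and Assumption~\ref{ass} holds with $B=3$.

\emph{Reduction to testing.}
Each construction gives a prior on environments, a number $\Lambda>0$, and a set of tasks of probability at least $1/4$. For each of these tasks, the prior contains a uniform sign $\omega$ with the following two properties. (In Construction 3 they hold conditionally on the other signs.)
\begin{enumerate}
\item[(i)] The regret of a plan depends only on $\omega$, and its two values sum to at least $\Lambda/|\X|$.
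\item[(ii)] The laws of the data given $\omega=1$ and given $\omega=-1$ each have $\chi^2$-divergence at most $1/4$ from a common reference law.
\end{enumerate}
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two laws are within total variation distance $1/2$. By (i), the two values of $\min\{|\X|r,\Lambda\}$ sum to at least $\Lambda$ for every plan. So for any planner, this truncated regret has mean at least $\Lambda/4$ on each such task. Its average $Y$ over all tasks satisfies $0\le Y\le\Lambda$ and $\E Y\ge\Lambda/16$. Therefore $\Pr(Y\ge\Lambda/32)\ge1/32$ under the prior, and hence in some environment. As $\Reg\ge w_{\max}Y$, it suffices to obtain $\Lambda\gtrsim\min\{1,t\}$ for each
\[
t\in\big\{\sqrt{T/n},\ \ TL_0/n,\ \ TR_0,\ \ \sqrt{L_0/n},\ \ \sqrt{R_0}\big\}
\]
that is positive. We then use the construction for the largest of them.

\emph{Construction 1: the term $\sqrt{T/n}$.}
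Let $\alpha=\iota=1$, $s=0$ and $\beta_a=b+\omega a\Delta$, where $b=1-\frac1{2T}$ and $0<\Delta\le\frac1{4T}$. Let $\cH$ consist of the two exact models. Use the tasks with $\sigma_0=\sigma_g$. Every $\beta_a$ lies in $[1-1/T,1]$, and $(1-1/T)^{T-1}\ge1/e$. Changing one factor at a time in \eqref{eq:value} gives
\[
|\X|\,r=(b+\Delta)^T-\prod_{t=0}^{T-1}\beta_{a_t}\ge\frac\Delta e\sum_{t=0}^{T-1}(1-\omega a_t).
\]
So (i) holds with $\Lambda=2T\Delta/e$. Take the environment with $\Delta=0$ as the reference. One transition has divergence $a^2\Delta^2/(1-b^2)\le2Ta^2\Delta^2$. Since $1+\chi^2$ is multiplicative over independent observations, the data have divergence at most $e^{4nT\Delta^2}-1$. The choice $\Delta=\frac15\min\{1/T,1/\sqrt{nT}\}$ gives (ii) and $\Lambda\gtrsim\min\{1,\sqrt{T/n}\}$.

\emph{Construction 2: the terms $TL_0/n$ and $TR_0$.}
Let $\pi\le\frac1{2T}$ be an integer power of two, and put $M=\lceil4e^{6\pi n}\rceil$. Fix $D\subset[N]$ of size $\pi N\ge M$, and let $\iota$ be the indicator of its complement. From the rows of a Hadamard matrix, choose orthogonal functions $s_1,\dots,s_M$ that equal $\pm1$ on $D$ and vanish elsewhere. Draw $j\in[M]$ and $\omega$ uniformly and independently, and set
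\[
\alpha=\iota+s_j,\qquad\beta_a=\iota+\omega as_j,\qquad\text{so that}\quad\ip{\beta_a}\alpha=1-\pi(1-\omega a).
\]
Use the tasks with $\sigma_0=\sigma_g$ and $\xi_0,\xi_g\notin D$. They have probability $(1-\pi)^2/2\ge1/4$. For $t_i\ge0$ with $\sum t_i\le1$, we have $1-\prod(1-t_i)\ge\frac12\sum t_i$. So \eqref{eq:value} gives
\[
|\X|\,r=1-\prod_{t=0}^{T-2}\big(1-\pi(1-\omega a_t)\big)\ge\frac\pi2\sum_{t=0}^{T-2}(1-\omega a_t),
\]
and (i) holds with $\Lambda=\pi(T-1)\ge\pi T/2$.

The reference kernel is $p^0=1+\sigma\sigma^+\iota(\xi)\iota(\xi^+)$ for every action. The difference from it is
\[
d_{j,a}=\sigma\sigma^+\big[s_j(\xi)\iota(\xi^+)+\omega a\,\iota(\xi)s_j(\xi^+)+\omega a\,s_j(\xi)s_j(\xi^+)\big].
\]
It is bounded by one and supported on $\{\xi\in D\text{ or }\xi^+\in D\}$. This set has mass at most $2\pi$, and $p^0=1$ on it. For $j\ne l$, the functions $d_{j,a}$ and $d_{l,a}$ are orthogonal in $L^2(w\otimes w)$. Given $\omega$, the law of the data is a mixture over $j$, with divergence
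\[
\frac1{M^2}\sum_{j,l}\prod_{a}\big(1+\ip{d_{j,a}}{d_{l,a}}_{w\otimes w}\big)^n-1\le\frac{(1+2\pi)^{3n}}M\le\frac14 .
\]
This is (ii). It remains to choose $\pi$ and $\cH$.
\begin{itemize}
\item For $TL_0/n$, take the largest $\pi\le\min\{\frac1{2T},\frac{L_0}{12n}\}$, and let $\cH$ consist of the exact models. Then $\Rapp=0$ and $|\cH|=2M\le10e^{L_0/2}\le e^{L_0}$.
\item For $TR_0$, take the largest $\pi\le\min\{\frac1{2T},\frac{R_0}6\}$, and let $\cH$ contain only the model of $p^0$. Then $\Rapp\le6\pi\le R_0$.
\end{itemize}

\emph{Construction 3: the terms $\sqrt{L_0/n}$ and $\sqrt{R_0}$.}
Let $m$ be a power of two, and let $0<\Delta\le\min\{1,\sqrt{m/(10n)}\}$. Divide $[N]$ into $m$ pairs of blocks, all of equal size. Draw independent uniform signs $\omega_1,\dots,\omega_m$. Let $s$ equal $\omega_j$ on the first block of pair $j$ and $-\omega_j$ on the second, so that $s$ has mean zero. Set $\alpha=\iota=\beta_0=1$ and $\beta_{\pm1}=\pm\Delta s$.

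Use the tasks with $\sigma_g=-\sigma_0$. Let $\omega=\omega_j$, where pair $j$ contains $\xi_g$. By \eqref{eq:value}, the plan $(0,\dots,0,-s(\xi_g))$ is optimal and has $|\X|V=1+\Delta$. Every plan with a different last action has $|\X|V\le1$. So (i) holds with $\Lambda=\Delta$. For the reference, set $s$ to zero on pair $j$. One transition has divergence $a^2\Delta^2/m$, so the data have divergence at most $e^{2n\Delta^2/m}-1\le e^{1/5}-1\le1/4$. This is (ii).
\begin{itemize}
\item For $\sqrt{L_0/n}$, take $m\in(L_0/2,L_0]$ and the largest allowed $\Delta$, and let $\cH$ consist of the $2^m\le e^{L_0}$ exact models.
\item For $\sqrt{R_0}$, take $m\ge10n$ and $\Delta=\min\{1,\sqrt{R_0/2}\}$, and let $\cH$ contain only the model with $s=0$. Then $\Rapp=2\Delta^2\le R_0$.
\end{itemize}
This covers all five terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
(a) Let $\X=\A=\{\pm1\}$ and $x^+=a$. For small $\tau>0$, take $f(x)=(\cos\tau,x\sin\tau)$ and $g(z,a)=f(-a)$. The risk of \citet{cui2026} is
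\[
\mathcal R_{\mathrm{S\text{-}JEPA}}(f,g,a)=\sum_{x}\sum_{y:\,w(y|a)>0}w(x)w(y|a)\Big(\frac{\mathrm P(y|x,a)}{w(y|a)}-g(f(x),a)^\top f(y)\Big)^2=(1-\cos2\tau)^2 .
\]
Their hypothesis that $\E_{x_g}w(x_g|a)$ does not depend on $a$ holds, and their constants $c_0$ and $c_3$ equal $\sqrt2$. The rollout ends at $f(-a_{T-1})$. So the original planner chooses $a_{T-1}=-x_g$ and always misses the goal, whereas $a_{T-1}=x_g$ always reaches it.

(b) Let $\X=\A=\{\pm1\}$, $x^+=ax$ and $f(x)=(1,x)$. For $0<\tau<1$ and $z=(z',z'')$, let $g(z,a)=(1-\tau)(1,az'')$ if $z'=1$, and $g(z,a)=(1,-a\operatorname{sign}z'')$ otherwise. Then $h_a=(1-\tau)p_a$, so $R=2\tau^2$. The two-step rollout ends at $f(-a_0a_1x_0)$, while the true state is $a_0a_1x_0$. So the planner always misses a goal that can be reached with certainty.

(c) Use Construction 1 with $N=1$ and $\Delta=\min\{\sqrt{R_0},\frac1{4T}\}$. Give the planner the model with $\Delta=0$, whose risk is $R=\Delta^2\le R_0$ in both environments. The planner's output does not depend on $\omega$. On half of the tasks, its two regrets sum to at least $T\Delta/e$. So in one of the environments, averaging over any randomness of the planner, $\Reg\ge T\Delta/(4e)\ge\frac1{44}\min\{1,T\sqrt{R_0}\}$.
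\end{proof}

\end{document}
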